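# Non-squeezing of attractors for integrator chains with unmatched disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which sets can contain the closed-loop attractor of a chain of $r$ integrators, with states $\xi_1,\dots,\xi_r$ and input $\xi_{r+1}=u$, whose first equation is forced by a disturbance of amplitude at most $D$. The lower bounds hold for every causal controller that keeps the trajectories bounded. Two classes of sets are considered.

The first class constrains $(\xi_1,\xi_3)$ to a region $|\xi_1|\le\varepsilon$, $|\xi_3|\le U(\xi_1)$. No such region of area below $4D^2$ can be made attractive. If $U$ is continuous and positive and no other disturbance acts, every such region of larger area can, by smooth static feedback.

The second class constrains higher coordinates, for $r\ge3$. We find all exponents $a_j\ge 0$ for which $\xi_2$ and the products $|\xi_1|^{a_j}|\xi_j|$ can be kept ultimately bounded, uniformly as the ultimate bound on $\xi_1$ tends to zero. High-gain scaling gives $(a_3,a_4,\dots)=(1,2,3,\dots)$. We show that this count may be restarted once, at $2$, and that nothing better is possible. In particular, the least exponent for the input is $2$ for every $r\ge3$, whereas scaling gives $r-1$.

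## 1 Introduction

Messineo [1, Theorem 3] considers a class $\mathcal C_1$ of strict-feedback systems with Hurwitz zero dynamics and bounded unmatched disturbances, and states that the closed-loop ultimate bound can be made arbitrarily small. The estimate is obtained in error coordinates that depend on the gains. It makes the output $\xi_1$ and the zero-dynamics state small, but cannot do so for the whole state: if $\dot\xi_1=\xi_2+D$ and $\xi_1$ is bounded, then $\xi_2$ has mean $-D$. This work determines how much of the statement can be recovered for the simplest member of $\mathcal C_1$, the integrator chain. Two classes of target sets are studied.

The first class, denoted by $\mathcal S_1$, constrains the pair $(\xi_1,\xi_3)$. That the output alone can be made small is the subject of almost disturbance decoupling [2], [3]. The recent work [4] achieves this by partial-state feedback without known disturbance bounds, and keeps the other states bounded. The growth of those states with the gain is the peaking phenomenon, whose transient form is studied in [5], [6]. For a double integrator with a constant input bound $U$, the least output bound $D^2/U$ is a classical braking-distance computation, of the kind underlying the tracking games in [7].

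Theorem 2 shows that, for output-dependent bounds and any $r\ge2$, the only obstruction is area, with exact threshold $4D^2$. The converse part assumes a continuous positive bound and a disturbance in the first equation only. The name "non-squeezing" is borrowed from [8], but no symplectic geometry is used.

The second class, denoted by $\mathcal S_2$, constrains coordinates $\xi_k$ with $k\ge4$, and carries the main results. When a fixed design is rescaled to reach $|\xi_1|\le\varepsilon$, the coordinate $\xi_j$ grows like $\varepsilon^{2-j}$. The attractors therefore stay in a fixed set $|\xi_1|^{j-2}|\xi_j|\le C$, and one might expect these exponents to be optimal. For $r\ge4$ they are not. Theorem 9 shows that, for a single coordinate, area is replaced by a first moment, whatever $k\ge4$ is. Theorem 10 classifies all attainable exponents, which form a non-convex set when $r\ge5$. We know of no earlier result of either type.

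As for the methods, the lower bounds use a relay disturbance which forces $\xi_2$ to stay close to a spline that cannot be bounded. The sign and quadratic-form arguments adapt ideas from the study of splines vanishing at their knots [9], and the approximation step uses de Boor's quasi-interpolant [10]. The matching controllers stabilize an oscillation along an Euler spline [11] by resetting two derivatives after each zero of the output. Acting at zero crossings goes back to Clegg [12]. Each reset is spread over many time scales by the usual logarithmic cut-off.

## 2 Class $\mathcal S_1$ sets

The setting of the whole paper is fixed by the first two properties below. The third defines $\mathcal S_1$.

**Property 2.1.** The plant is
$$\dot\xi_j=\xi_{j+1}+d_j,\qquad j=1,\dots,r,\qquad \xi_{r+1}=u, \tag{1}$$
with $r\ge2$. The disturbances are measurable, with $|d_1|\le D$ and $|d_j|\le D'$ for $j\ge2$, where $D>0$ and $D'\ge0$ are known. We write $y=\xi_1$ and $v=\xi_2$. With $\dot z=-z+\xi_1$ appended, (1) belongs to $\mathcal C_1$.

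**Property 2.2.** A *controller* assigns a locally bounded measurable input to each initial state and disturbance. It is causal: disturbances that agree on $[0,t]$ produce inputs that agree on $[0,t]$. It *confines* (1) to $\Omega\subset\mathbb R^{r+1}$ if, for every initial state and disturbance, $(\xi,u)$ is bounded and lies in $\Omega$ for all sufficiently large times. Statements about $u$ and $d$ are understood almost everywhere.

**Property 2.3.** A set of class $\mathcal S_1$ has the form
$$\Omega=\{|y|\le\varepsilon,\ |\xi_3|\le U(y)\},$$
with $U:[-\varepsilon,\varepsilon]\to[0,\infty]$ Borel measurable. Its *area* is $2\int_{-\varepsilon}^{\varepsilon}U$.

**Remark 2.1.** Property 2.2 covers well-posed static, adaptive and hybrid feedback, even with measurement of $d$. In all lower bounds, $d_j=0$ for $j\ge2$, and $d_1$ is generated by a switching rule: hold the current value, find the first time at which the response meets a stated condition, and switch there. Causality makes this consistent. In our rules $v$ changes by a fixed amount between every other switch, so continuity of $v$ prevents the switching times from accumulating.

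**Remark 2.2.** For $\lambda,\omega>0$, equation (1) is invariant under
$$\xi_j(t)=\lambda\omega^{j-1}\bar\xi_j(\omega t),\qquad d_j(t)=\lambda\omega^{j}\bar d_j(\omega t). \tag{2}$$
Hence $(D,\varepsilon)$ can be normalized to any pair of positive numbers.

### 2.1 Preliminary results

The first lemma is standard backstepping with nonlinear damping [13].

**Lemma 1.** *Consider (1) with $r\ge3$ and $D'=0$. Fix $\delta>0$ and smooth functions $w(y,v)$ and $\kappa(y,v)>0$. Then there are a smooth static feedback and smooth coordinates $e_j=\kappa\xi_j+\phi_j(\xi_1,\dots,\xi_{j-1})$, $3\le j\le r$, with $e_3=\kappa(\xi_3-w)$, such that*
$$\tfrac{d}{dt}|e|^2\le-2|e|^2+\delta^2 .$$

*Proof.* Put $e_2=0$. Given $e_j$ with $j\ge3$, write $\dot e_j=\kappa\xi_{j+1}+f_j+g_jd_1$, where $f_j,g_j$ are smooth in $\xi_1,\dots,\xi_j$. Set
$$e_{j+1}=\kappa\xi_{j+1}+f_j+(1+Ng_j^2)e_j+e_{j-1},$$
and define $u$ by $e_{r+1}=0$. The cross terms cancel, and Young's inequality gives $\frac d{dt}|e|^2\le-2|e|^2+rD^2/(2N)$. Take $N$ large. ∎

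### 2.2 Closed-loop analysis

**Theorem 2.** *Consider (1) and a set $\Omega$ of class $\mathcal S_1$.*

1. *If some controller confines (1) to $\Omega$, then the area of $\Omega$ is at least $4D^2$.*
2. *If the area exceeds $4D^2$, $U$ is finite, continuous and positive, and $D'=0$, then a smooth static state feedback confines (1) to $\Omega$.*

*Proof.* For point 1, fix $0<v_0<D$ and start from the origin. Apply $d_1=D$ until $v=-v_0$, then $d_1=-D$ until $v=v_0$, and repeat. Each phase is finite, because $y$ is bounded and moves monotonically at speed at least $D-v_0$. On a late phase with $d_1=D$,
$$2Dv_0=-\int(v+D)\,\dot v\,dt\le\int U(y)\,\dot y\,dt\le\int_{-\varepsilon}^{\varepsilon}U .$$
Letting $v_0\to D$ proves point 1.

For point 2, choose a smooth $V:\mathbb R\to(0,\infty)$, constant outside a compact set, such that $V<U$ on $[-\varepsilon,\varepsilon]$ and $I:=\frac12\int_{-\varepsilon}^\varepsilon V>D^2$. Fix $D<D_1<\sqrt I$, and let $\Phi$ be the primitive of $V$ with $\Phi(\pm\varepsilon)=\pm I$. For small $\delta>0$ define
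$$\zeta=\Phi(y)+D_1v,\qquad \sigma=\frac{\zeta}{\sqrt{\zeta^2+\delta^2}},\qquad \theta=v+D_1\sigma,\qquad W=\sqrt{\zeta^2+\delta^2}+\frac{v^2}2 .$$
The function $W$ is proper in $(y,v)$. Apply Lemma 1 with
$$w=-V(y)\,\theta/\sqrt{\theta^2+\delta^2},\qquad \kappa=1+\theta^2 .$$
If $r=2$, take instead $u=w$ and $e_3=0$. Since $\dot W=\sigma V(v+d_1)+\theta\xi_3$,
$$\dot W\le V(y)(H+\delta)+|e_3|,\qquad H:=\sigma v+D|\sigma|-|\theta|\le D|\sigma|-D_1\sigma^2 .$$
Thus $\dot W$ is bounded above, and solutions exist for all time. Eventually $|e_3|\le\delta$.

Fix $\sigma_0\in(D/D_1,1)$. If $|\sigma|\ge\sigma_0$, then $H\le-\sigma_0(D_1\sigma_0-D)$. If $v\ge D_1$, then
$$H=-(1-\sigma)v-D_1\sigma+D|\sigma|\le D-D_1,$$
and the case $v\le-D_1$ is symmetric. So, for small $\delta$ and large times, $\dot W$ is bounded above by a negative constant outside $\{|\sigma|<\sigma_0,\ |v|<D_1\}$. On that set,
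$$W\le W_\delta:=D_1^2/2+\delta/\sqrt{1-\sigma_0^2}.$$
Hence the trajectory is bounded and eventually $W\le W_\delta$. From then on, for $\delta$ small,
$$|\Phi(y)|\le W_\delta-\tfrac12v^2+D_1|v|\le W_\delta+\tfrac12D_1^2<I .$$
It follows that $|y|<\varepsilon$ and $|\xi_3|\le V(y)+\delta\le U(y)$. ∎

**Remark 2.3.** An area obstruction exists for every system in $\mathcal C_1$ with $r\ge2$. Take constant parameters and $\varepsilon\le1$. In the notation of [1], ultimately $z=O(\varepsilon)$, so $\dot y=b_1v+d_1+O(\varepsilon)$. Use the same relay with $v_0=D/(4\max_{|y|\le1}b_1)$. For small $\varepsilon$, the speed of $y$ in each late phase is at least $D/2$. Also $|\dot v|\le C(1+|\xi_3|)$ while $|v|\le v_0$, with $C$ independent of the controller. Therefore $2v_0\le(2C/D)(2\varepsilon+\int U)$, and the area stays away from zero as $\varepsilon\to0$.

## 3 Class $\mathcal S_2$ sets

Let $r\ge3$. The class $\mathcal S_2$ consists of the sets with one of the following two properties.

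**Property 3.1.** For some $4\le k\le r+1$ and some Borel function $U:[0,\varepsilon]\to[0,\infty]$,
$$\Omega=\{|y|\le\varepsilon,\ |\xi_k|\le U(|y|)\}.$$
The *moment* of this set is $M=\int_0^\varepsilon yU(y)\,dy$.

**Property 3.2.** For some $C>0$ and some $a=(a_3,\dots,a_{r+1})$ with nonnegative entries,
$$\Omega=\Omega(a,C,\varepsilon)=\{|y|\le\varepsilon,\ |v|\le C,\ |y|^{a_j}|\xi_j|\le C\text{ for }3\le j\le r+1\}.$$
The vector $a$ is *attainable* if there is $C$ such that, for every sufficiently small $\varepsilon$, some controller confines (1) to $\Omega(a,C,\varepsilon)$.

### 3.1 Preliminary results

Lemmas 3–6 serve the lower bounds. Lemmas 7 and 8 construct the controllers.

**Lemma 3.** *Let $D=1$, and suppose that a controller confines (1) to $\{|y|\le1\}$. Then there are a trajectory with $d_2=\dots=d_r=0$, times $t_0<t_0^*<t_1<t_1^*<\dots\to\infty$ and signs $s_i=\pm1$ with the following properties, where $I_i=[t_i,t_{i+1}]$.*

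1. *On $I_i$ one has $0\le s_iy\le1$ and $s_id_1\ge\frac14$. Moreover $s_i\dot y\ge\frac14$ before $t_i^*$, and $s_i\dot y\le-\frac14$ after $t_i^*$.*
2. *One has $s_iv(t_i)\ge-\frac12$ and $s_iv(t_i^*)=-\frac34$.*
3. *Each $t_{i+1}$ is either a crossing or a bounce. At a crossing, $y=0$, $s_{i+1}=-s_i$ and $s_iv\le-\frac12$. At a bounce, $s_{i+1}=s_i$ and $s_iv=-\frac12$.*

*Proof.* Start from the origin with sign $+1$. From $t_i$, apply $d_1=s_i$ until $s_iv=-\frac34$, which defines $t_i^*$. Then apply $d_1=s_i/4$ until $y=0$ or $s_iv=-\frac12$, which defines $t_{i+1}$. Reverse the sign if $y=0$.

The speed bounds follow from $\dot y=v+d_1$, and each phase is finite because $y$ is bounded. Discard finitely many intervals so that $|y|\le1$. ∎

Further initial intervals may be discarded freely. Write $T_i=t_{i+1}-t_i$, and let $\rho(t)$ be the distance from $t\in I_i$ to the endpoints of $I_i$. Point 1 gives
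$$T_i\le8,\qquad \rho(t)\le4|y(t)|. \tag{3}$$
For a fixed $1\le m\le r-2$, put
$$\eta_i=\min_{q\in\mathbb R}\int_{I_i}|v^{(m)}-q|\,dt .$$
The next lemma says that $v^{(m)}$ cannot be nearly constant on every $I_i$. Informally, one reset per zero crossing is never enough.

**Lemma 4.** *There is $\gamma_m>0$, depending only on $m$, such that the trajectory of Lemma 3 satisfies*
$$\limsup_{i\to\infty}\ (t_{i+m+1}-t_{i-m})^{m-1}\sum_{|l-i|\le m}\eta_l\ \ge\ \gamma_m. \tag{4}$$

*Proof.* Extend the knots $t_i$ and the function $v$ to the left. A *spline* is a $C^{m-1}$ function that is a polynomial of degree at most $m$ on each $I_i$. Put $\hat I_i=[t_{i-m},t_{i+m+1}]$.

We use the following theorem [10]. There is a linear map $\mathcal Q$ from continuous functions to splines which fixes every spline and satisfies $\sup_{I_i}|\mathcal Qf|\le K_m\sup_{\hat I_i}|f|$, with $K_m$ independent of the knots.

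Let $\gamma_m=1/(10(1+K_m))$, and suppose that (4) fails. Integrate the minimizing step function $m$ times from $t_{i-m}$, with the initial data of $v$. For large $i$, this gives a spline within $\gamma_m$ of $v$ on $\hat I_i$. Hence the single spline $S=\mathcal Qv$ satisfies $|S-v|\le\frac1{10}$ at all large times. Discard the earlier intervals, and let $\sigma_i$ be the value of $S^{(m)}$ on $I_i$.

*Step 1: the signs of $\sigma_i$ eventually alternate.* On $[t_i,t_i^*]$ the function $s_iv$ drops by at least $\frac14$, so $S'$ takes the sign $-s_i$ there. If $t_{i+1}$ is a bounce, $S'$ also takes the sign $s_i$ on $[t_i^*,t_{i+1}]$.

Consider the first $N$ intervals, with $B_N$ bounces among their interior knots. There $S'$ has at least $N-1+B_N$ sign changes. By Rolle's theorem, the number $V_N$ of sign changes of $\sigma_0,\dots,\sigma_{N-1}$ satisfies
$$(N-1-V_N)+B_N\le m-1 .$$
Both summands are nonnegative and nondecreasing in $N$, so both are eventually constant. Beyond some index there are thus no bounces, and the $\sigma_i$ are nonzero and alternate. In particular, $s_i\sigma_i$ has a fixed sign.

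*Step 2: the series $\sum|\sigma_i|T_i$ converges.* Between two crossings,
$$s_i\int_{I_i}v=-s_i\int_{I_i}d_1\le-\frac{T_i}4,\qquad s_i\big(v(t_{i+1})-v(t_i)\big)\le-1 .$$
Let $G=S$ if $m$ is odd, and $G=S'$ if $m$ is even. In both cases, using $T_i\le8$, we get $s_i\int_{I_i}G\le-T_i/10$. Also $S^{(m)}=G^{(2p+1)}$ for some $p\ge0$, so $GS^{(m)}$ is the derivative of the continuous function
$$Q=\sum_{l<p}(-1)^lG^{(l)}G^{(2p-l)}+\tfrac12(-1)^p\big(G^{(p)}\big)^2 .$$
The increments $Q(t_{i+1})-Q(t_i)=\sigma_i\int_{I_i}G$ eventually have a fixed sign and modulus at least $|\sigma_i|T_i/10$.

Since $\dot v$ is bounded and $v$ varies by at least $\frac14$ on each $I_i$, we have $\inf T_i>0$. Since $S$ is bounded, Markov's inequality bounds its derivatives, and hence $Q$. So the series converges.

*Step 3: contradiction.* On $[t_i,t_{i+m}]$, the spline $S$ differs from a polynomial of degree at most $m-1$ by no more than $(8m)^{m-1}\sum_{l\ge i}|\sigma_l|T_l$, which tends to zero. But $s_lS(t_l)\ge\frac25$, with alternating $s_l$. For large $i$ that polynomial has $m$ sign changes, which is impossible. ∎

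The next two lemmas show that neighbouring intervals have comparable lengths.

**Lemma 5.** *Let $m\ge2$ and $\delta=\delta_m:=2^{-m}/100$. Consider $f\in C^m[0,1]$, and suppose that:*

*(i) $\int_0^1|f^{(m)}-q|\le\delta$ for some constant $q$;*

*(ii) $f^{(j)}(0)\ge-\delta$ for $1\le j<m$;*

*(iii) $f(\tau_2)\le f(0)$ and $f(\tau_2)\le f(\tau_1)-\frac14$ for some $0\le\tau_1<\tau_2\le1$.*

*Then $f^{(j)}<0$ on $[\tau_2,1]$ for $1\le j<m$. If also $f(1)\le f(0)-\frac14$, then $-f^{(m-1)}(1)\ge f^{(m-1)}(0)+\frac14$.*

*Proof.* Put $c_l=\max(f^{(l)}(0),0)/l!$ and $c=-q/m!$. Define
$$R(\tau)=\sum_{l=1}^{m-1}c_l\tau^l,\qquad P(\tau)=f(0)+R(\tau)-c\tau^m .$$
Taylor's formula gives $|(f-P)^{(j)}|\le4\delta$ for $0\le j<m$.

Since $R$ is nondecreasing, (iii) gives $c\tau_2^m\ge\frac15$ and $R(\tau_2)\le c\tau_2^m+4\delta$. Since $R(\tau)/\tau^m$ is nonincreasing, $R(\tau)\le(1+20\delta)c\tau^m$ on $[\tau_2,1]$. On that interval, for $1\le j<m$,
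$$\frac{\tau^jP^{(j)}(\tau)}{j!}\le\left[(1+20\delta)\binom{m-1}j-\binom mj\right]c\tau^m\le-\frac1{10}.$$
This proves the first claim. Under the additional hypothesis, $c\ge c_{m-1}+\frac15$. Hence
$$-P^{(m-1)}(1)=(m-1)!\,(mc-c_{m-1})\ge f^{(m-1)}(0)+\tfrac25,$$
which proves the second. ∎

**Lemma 6.** *Let $m\ge2$. Suppose that the trajectory of Lemma 3 satisfies $|v|\le\bar v$ on $[t_0,\infty)$ and $\eta_iT_i^{m-1}\le\delta_m$ for all $i$. Then $\Lambda^{-1}\le T_{i+1}/T_i\le\Lambda$ for all large $i$, where $\Lambda$ depends only on $m$ and $\bar v$.*

*Proof.* The functions
$$f_i(\tau)=s_iv(t_i+\tau T_i),\qquad g_i(\tau)=-s_iv(t_{i+1}-\tau T_i)$$
satisfy hypothesis (i) of Lemma 5. Each is within $\delta_m$ of a polynomial of degree at most $m$, together with its first $m-1$ derivatives. Markov's inequality therefore gives $T_i^j|v^{(j)}|\le K$ on $I_i$ for $j<m$, where $K=K(m,\bar v)\ge1$. Put $\Lambda=K/\delta_m$.

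Suppose that $T_i<T_{i-1}/\Lambda$. Then $f_i$ satisfies (ii). It satisfies (iii) with $\tau_1=0$ and with $\tau_2$ corresponding to $t_i^*$. By Lemma 5, $f_i(1)\le-\frac34$, so $t_{i+1}$ is a crossing. Thus $f_{i+1}$ again satisfies (ii), and
$$s_{i+1}v^{(m-1)}(t_{i+1})\ge s_iv^{(m-1)}(t_i)+8^{1-m}/4 .$$
Iteration contradicts the boundedness of $v^{(m-1)}$.

Suppose now that $T_i<T_{i+1}/\Lambda$, with $i\ge1$. Then $g_i$ satisfies (ii). Every $g_l$ has $g_l(0)\ge\frac12\ge g_l(1)$ and takes the value $\frac34$ in between. So Lemma 5 applies with $\tau_2=1$, and $g_i^{(j)}(1)<0$ for $1\le j<m$.

If $t_i$ were a bounce, $-g_{i-1}$ would satisfy (ii) and fall from $-\frac12$ to $-\frac34$. By Lemma 5 it would keep decreasing, contrary to $g_{i-1}(1)\le\frac12$. So $t_i$ is a crossing. Then $g_{i-1}$ satisfies (ii), and the second claim of Lemma 5 gives
$$T_{i-1}^{1-m}g_{i-1}^{(m-1)}(0)\ge T_i^{1-m}g_i^{(m-1)}(0)+8^{1-m}/4 .$$
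This step can be repeated $i$ times. The quantities being compared are values of $\pm v^{(m-1)}$, which is bounded. Hence only finitely many such $i$ exist. ∎

We turn to the construction. For $n\ge2$, let $\mathcal P_n$ be the space of polynomials of degree at most $n$ that vanish at $0$ and $1$. Write $J_\tau Y=(Y'(\tau),\dots,Y^{(n-2)}(\tau))$.

**Lemma 7.** *The following holds.*

1. *There is $Y_*\in\mathcal P_n$ with $J_1Y_*=-J_0Y_*$ and $Y_*'(1)\ne0$.*
2. *There is a linear map $L:\mathbb R^{n-2}\to\mathcal P_n$ such that $J_0L$ is the identity and $J_1L$ is nilpotent.*

*Proof.* The Euler polynomials satisfy $E_l'=lE_{l-1}$ and $E_l(1)=-E_l(0)$ for $l\ge1$, and these values vanish exactly when $l$ is even. So $Y_*=E_{2\lfloor n/2\rfloor}$ proves point 1.

For point 2 we may assume $n\ge3$. The map $J_0$ is onto, with kernel spanned by $\tau^{n-1}(1-\tau)$. Thus the passage from $J_0Y$ to $J_1Y$ is a discrete-time linear system with one input. By pole placement, it suffices to prove that it is controllable.

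If it is not, the Hautus test gives $\mu\in\mathbb C$ and a nonzero polynomial $\ell(s)=\sum_{j=1}^{n-2}\ell_js^j$ such that the functional
$$Y\mapsto\sum_j\ell_j\big(Y^{(j)}(1)-\mu Y^{(j)}(0)\big)$$
vanishes on $\mathcal P_n$. It also vanishes on constants. On polynomials of degree at most $n$ it therefore equals $c\,(Y(1)-Y(0))$ for some $c$. Testing on the Taylor coefficients of $e^{s\tau}$ gives
$$\ell(s)(e^s-\mu)=c\,(e^s-1)+O(s^{n+1}).$$
If $\mu=1$ or $c=0$, this forces $\ell=0$. Otherwise
$$\ell(s)=-c\sum_{l=1}^n\frac{A_l(\mu)}{(\mu-1)^l}\frac{s^l}{l!},$$
where the Eulerian polynomials $A_l$ are defined by
$$\frac{\mu-1}{\mu-e^s}=\sum_{l\ge0}\frac{A_l(\mu)}{(\mu-1)^l}\frac{s^l}{l!}.$$
Since $\deg\ell\le n-2$, we get $A_{n-1}(\mu)=A_n(\mu)=0$. But the zeros of each $A_l$ are simple and negative, and $A_{l+1}=(1+l\mu)A_l+\mu(1-\mu)A_l'$ (Frobenius; see [11]). So consecutive Eulerian polynomials have no common zero, a contradiction. ∎

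**Lemma 8.** *Fix $4\le k\le r+1$. There are $h\in(0,\frac14]$ and $K\ge1$, depending only on $r$, with the following property. Suppose that:*

*(i) $|d_j|\le h$ for $j<k$, and $|d_j|\le\nu\le h$ for $j\ge k$;*

*(ii) $\chi$ is smooth and nondecreasing, $\chi(0)=0$, $\chi(h)=1$, and $\chi'$ has compact support in $(0,h)$.*

*Then there is a controller under which every trajectory and its input are bounded. Along each trajectory there are times $t_0<t_1<\cdots$, with gaps in $[\frac12,\frac32]$, such that at $t=t_i+\tau\in[t_i,t_{i+1}]$,*
$$|y|\le K\tau,\qquad |\xi_j|\le K\ \ (2\le j\le k-2),\qquad |\xi_{k-1}|\le K\big(1+\chi'(\tau)\big),$$
$$|\xi_j|\le K\big(|\chi^{(j-k+2)}(\tau)|+|\chi^{(j-k+1)}(\tau)|+\nu\big)\qquad(k\le j\le r+1).$$

*Proof.* Apply Lemma 7 with $n=k-2$, and put $x_*=J_0Y_*$. Choose a norm with $\|J_1L\|\le\frac12$. Choose $\vartheta\in(0,\frac12]$ and $c>0$ such that every $Y=Y_*+Lx$ with $\|x\|\le\vartheta$ has $|Y'|\ge c$ on $[1-\vartheta,1+\vartheta]$. Let $K_0$ bound all these polynomials and their derivatives on $[0,\frac32]$. Implied constants below depend only on $r$.

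*The controller.* On $[0,1]$, apply a bounded open-loop input that would steer the undisturbed chain to the state $-(Y_*(0),\dots,Y_*^{(r-1)}(0))$. The error at time $1$ is $O(h)$, and it is $O(\nu)$ in the coordinates $j\ge k$.

Afterwards, $\xi_k$ tracks a smooth reference $w$. The input is $w^{(r+1-k)}$ plus a fixed stabilizing linear feedback of the errors $\xi_j-w^{(j-k)}$, $k\le j\le r$. Since $w$ starts at zero,
$$\xi_j=w^{(j-k)}+O(\nu)\qquad(k\le j\le r+1,\ t\ge1). \tag{5}$$

Set $t_{-1}=1$ and $Y_{-1}=Y_*$, and let $w=0$ until $t_0$. For $i\ge-1$, let $t_{i+1}$ be the first zero of $y$ in $[t_i+1-\vartheta,\,t_i+1+\vartheta]$. At each $t_i$ with $i\ge0$, define
$$x_i=(-1)^i(\xi_2,\dots,\xi_{k-3})(t_i),\qquad Y_i=Y_*+L(x_i-x_*),$$
$$\alpha_i=Y_i^{(n-1)}(0)-(-1)^i\xi_{k-2}(t_i),\qquad\beta_i=Y_i^{(n)}(0)-(-1)^i\xi_{k-1}(t_i).$$
For $k=4$ the vector $x_i$ is empty. Until $t_{i+1}$, use the reference
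$$w(t_i+\tau)=(-1)^i\big(\alpha_i\chi''(\tau)+\beta_i\chi'(\tau)\big).$$

*The invariant.* We show by induction on $i\ge0$ that $t_i$ exists and that
$$\|x_i-x_*\|\le\vartheta,\qquad|\xi_{k-2}(t_i)|,\ |\xi_{k-1}(t_i)|\le K_0+1. \tag{6}$$
Under (6), $\alpha_i$ and $\beta_i$ are $O(1)$. Integrating (5), for $\tau\le\frac32$ and up to the next event, gives
$$\begin{aligned}
(-1)^i\xi_{k-1}-Y_i^{(n)}&=\alpha_i\chi'-\beta_i(1-\chi)+O(h),\\
(-1)^i\xi_{k-2}-Y_i^{(n-1)}&=-\alpha_i(1-\chi)-\beta_i\int_0^\tau(1-\chi)+O(h).
\end{aligned} \tag{7}$$
The second right-hand side is bounded, and its $L^1$ norm is $O(h)$. The lower coordinates agree with the derivatives of $(-1)^iY_i$ at $\tau=0$. Hence
$$(-1)^i\xi_j(t_i+\tau)=Y_i^{(j-1)}(\tau)+O(h) \tag{8}$$
for $j\le k-3$, and also for $j=k-2,k-1$ once $\tau\ge h$. By the start-up, (8) holds for $i=-1$ as well.

The polynomial $Y_i$ vanishes at $1$ and has $|Y_i'|\ge c$ on the window. For small $h$, (8) shows that $t_{i+1}$ exists and that $t_{i+1}-t_i=1+O(h)$. Therefore
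$$x_{i+1}-x_*=-J_1L(x_i-x_*)+O(h),$$
where $x_{-1}:=x_*$. For small $h$, this and (8) give (6) at index $i+1$, including the base case.

The stated bounds follow from (5), (7), (8) and $y(t_i)=0$. ∎

We use the following choice of $\chi$. Fix a smooth $\psi\ge0$ with compact support in $(\frac12,1)$ and integral $1$. Put $h_l=2^{-l}h$. For weights $\pi_0,\dots,\pi_{N-1}\ge0$ with sum $1$, let
$$\chi'(\tau)=\sum_{l<N}\pi_l\,h_l^{-1}\psi(\tau/h_l).$$
For $\tau\in[h_l/2,h_l]$ with $l<N$, Lemma 8 gives, with $K_1=K_1(r)$,
$$|y|\le Kh_l,\qquad|\xi_{k-1}|\le K_1\Big(1+\frac{\pi_l}{h_l}\Big),\qquad|\xi_j|\le K_1\Big(\frac{\pi_l}{h_l^{\,j-k+2}}+\nu\Big)\quad(j\ge k). \tag{9}$$
For all other $\tau$, the last two bounds hold with $\pi_l=0$. In all cases $|y|\le2K$.

### 3.2 Closed-loop analysis

**Theorem 9.** *Consider (1) with $r\ge3$, and a set $\Omega$ with Property 3.1 and moment $M$. There are $c_r,C_r>0$, depending only on $r$, such that:*

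1. *If some controller confines (1) to $\Omega$, then $M\ge c_rD^{k-1}\varepsilon^{4-k}$.*
2. *If $M\ge C_rD^{k-1}\varepsilon^{4-k}$, $U$ is nonincreasing and finite away from $0$, and $D'=0$, then some controller confines (1) to $\Omega$.*

*Proof.* The ratio $M/(D^{k-1}\varepsilon^{4-k})$ is invariant under (2).

For point 1, normalize $D=\varepsilon=1$ and take the trajectory of Lemma 3, with $t_0$ beyond the entry time into $\Omega$. Let $m=k-3$, so that $v^{(m+1)}=\xi_k$. On $[t_i,t_i^*]$ we have $t-t_i\le4|y|$ and $\frac{d}{dt}|y|\ge\frac14$. Hence
$$\int_{t_i}^{t_i^*}\big|v^{(m)}-v^{(m)}(t_i^*)\big|\,dt\le\int_{t_i}^{t_i^*}(t-t_i)\,U(|y|)\,dt\le16M .$$
The same bound holds on $[t_i^*,t_{i+1}]$, so $\eta_i\le32M$. Since $T_i\le8$, Lemma 4 gives point 1.

For point 2, normalize $D=h$ and $\varepsilon=2K$, and use (9) with $\nu=0$. Since $U$ is nonincreasing,
$$M\le2K^2U(Kh)+\tfrac32K^2\sum_{l\ge0}h_l^2\,U(Kh_l).$$
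If $M$ exceeds a suitable constant depending on $r$, then $Z=\sum_{l<N}h_l^2U(Kh_l)\ge K_1$ for some $N$. Take $\pi_l=h_l^2U(Kh_l)/Z$. On the $l$-th interval, (9) gives $|\xi_k|\le U(Kh_l)\le U(|y|)$. Outside these intervals $\xi_k=0$. ∎

**Theorem 10.** *Consider (1) with $r\ge3$, $D>0$ and any $D'\ge0$. A vector $a$ is attainable if and only if there is $k\in\{4,\dots,r+1\}$ such that*
$$a_j\ge j-2\quad(3\le j<k),\qquad a_j\ge j-k+2\quad(k\le j\le r+1). \tag{10}$$
*In that case, the ultimate bounds on $|y|^{a_j}|\xi_j|$ for $j\ge k$ can in addition be made $O(\varepsilon^3)$.*

*Proof. Sufficiency.* Since $|y|\le\varepsilon\le1$, we may assume equality throughout (10). Use (2) to normalize $(D,\varepsilon)$ to $(h,2K)$. The normalized bound on $d_j$, for $j\ge2$, is $O(\varepsilon^{j-1})$. So Lemma 8 applies for small $\varepsilon$, with $\nu=O(\varepsilon^{k-1})$.

Take $\pi_l=1/N$ with $N\ge\varepsilon^{1-k}$. By Lemma 8 and (9), the normalized products $|y|^{a_j}|\xi_j|$ are $O(1)$ for $j<k$ and $O(\varepsilon^{k-1})$ for $j\ge k$.

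Returning to the original variables multiplies $v$ by a constant, and the $j$-th product by a constant times $\varepsilon^{a_j+2-j}$. This power of $\varepsilon$ equals $1$ for $j<k$ and $\varepsilon^{4-k}$ for $j\ge k$. This proves sufficiency and the last assertion.

*Necessity.* Let $a$ be attainable, with constant $C$. If $a_3<1$, the area of $\{|y|\le\varepsilon,\ |y|^{a_3}|\xi_3|\le C\}$ tends to zero with $\varepsilon$, contrary to Theorem 2. So $a_3\ge1$.

If $a_j\ge j-2$ for all $j$, then (10) holds with $k=4$. Otherwise let $k\ge4$ be the first index with $a_k<k-2$. Suppose, for a contradiction, that $a_{k+l}<l+2$ for some $l\ge0$. Choose $b\in(1,2)$ with $a_{k+l}\le l+b$, and put $m=k-3$.

Normalize $(D,\varepsilon)$ to $(1,1)$. The bound on $v$ becomes $\bar v=C/D$. The constant in the $j$-th constraint becomes $CD^{1-j}\varepsilon^{j-2-a_j}$, which tends to zero for $j=k$ and for $j=k+l$. Take the trajectory of Lemma 3, beyond the entry time. By $|y|\le1$ and (3),
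$$|\xi_k|\le\gamma\rho^{-m-1},\qquad|\xi_k^{(l)}|\le\gamma\rho^{-l-b}, \tag{11}$$
where $\gamma\to0$ as $\varepsilon\to0$. Implied constants below depend only on $r$ and $b$.

We claim that, on $I_i$,
$$|\xi_k|=O(\gamma)\big(T_i^{-m-1}+\rho^{-b}\big). \tag{12}$$
For $l=0$ this is contained in (11). For $l\ge1$, use the standard interpolation inequality on an interval of length $T$:
$$\|f^{(p)}\|_\infty\le C_l\big(T^{-p}\|f\|_\infty+T^{l-p}\|f^{(l)}\|_\infty\big),\qquad0\le p<l .$$
Apply it on the middle half of $I_i$. Since $T_i\le8$ and $b<m+1$, it gives $\xi_k^{(p)}=O(\gamma T_i^{-m-1-p})$ at the midpoint. In Taylor's formula about the midpoint, the remainder is at most
$$\gamma\int_\rho^{T_i/2}x^{l-1}x^{-l-b}\,dx\le\gamma\rho^{-b}.$$
This proves (12).

Compare $v^{(m)}$ with its value at the midpoint. Since $b<2$, (12) gives
$$\eta_i\le\int_{I_i}\rho\,|\xi_k|\,dt=O(\gamma)\big(T_i^{1-m}+T_i^{2-b}\big)=O(\gamma)\,T_i^{1-m}.$$
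If $m=1$, this contradicts Lemma 4 for small $\varepsilon$.

If $m\ge2$, Lemma 6 applies for small $\varepsilon$. It bounds the ratios of late neighbouring $T_i$ by a constant independent of $\varepsilon$. The left side of (4) is then at most a fixed multiple of $\gamma$, which again contradicts Lemma 4. ∎

**Remark 3.1.** Taking $k=r+1$ in Theorem 10 gives ultimately $|y|\le\varepsilon$ and $y^2|u|=O(\varepsilon^3)$, for every $r\ge3$. By Theorem 9, no product $|y|^a|u|$ with $a<2$ can stay bounded as $\varepsilon\to0$, even if the bounds on the other states may depend on $\varepsilon$.

**Remark 3.2.** The controllers of Lemma 8 have memory, measure the whole state and detect the zeros of $y$ exactly. They oscillate even when $d=0$, so they do not give input-to-state stability. Their advantage lies in where the input is large, namely near $y=0$. They do not reduce its peak.

## 4 Examples

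Consider first (1) with $D'=0$. Theorem 2 with constant $U$ shows that any ultimate bounds on $|\xi_1|$ and $|\xi_3|$ have product at least $D^2$. On the other hand, the profile $U(y)=c/(|y|+y_0)$ has area $4c\ln(1+\varepsilon/y_0)$, which exceeds $4D^2$ for small $y_0$. So for any $c,\varepsilon>0$, smooth static feedback achieves ultimately $|\xi_1|\le\varepsilon$ and $|\xi_1\xi_3|\le c$.

Consider next $r=5$. By Theorem 10, $(a_3,a_4,a_5,a_6)$ is attainable exactly when it dominates, entry by entry, one of
$$(1,2,2,3)\qquad\text{and}\qquad(1,2,3,2).$$
Both improve on the scaling exponents $(1,2,3,4)$. Their midpoint $(1,2,\frac52,\frac52)$ is not attainable. For the first vector, $k=5$, and the polynomial used in Lemma 8 is explicit:
$$Y_i(\tau)=\tau^2-\tau+\big(1+(-1)^i\xi_2(t_i)\big)\,\tau(1-\tau)^2$$
in normalized variables.

Finally, let $r\ge4$ and append to (1) the unmeasured state
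$$\dot z=-z+\mu_1(t)\,\xi_1+\mu_2(t)\,\xi_1^2\xi_r,\qquad|\mu_1|,|\mu_2|\le1 .$$
This system lies outside $\mathcal C_1$, because $z$ is driven by $\xi_r$. Rescaling a fixed design multiplies the last term by $\varepsilon^{4-r}$. Theorem 10 with $k=r$ makes that term $O(\varepsilon^3)$, so $z$ and $\xi_1$ are both ultimately $O(\varepsilon)$.

## 5 Conclusions

Under an unmatched disturbance, the attractor of an integrator chain cannot be made arbitrarily small by any causal controller. For sets in $\mathcal S_1$ the obstruction is the area $4D^2$. For a single higher coordinate $\xi_k$ it is a moment of order $D^{k-1}\varepsilon^{4-k}$. When only the first equation is disturbed, the first bound is exact for continuous positive profiles, and the second is sharp up to constants for nonincreasing profiles.

For power-law constraints with $\xi_2$ uniformly bounded, condition (10) gives the complete answer, with bounded disturbances allowed in every equation. For general systems in $\mathcal C_1$, only the positive area bound of Remark 2.3 has been proved, and the sharp thresholds remain open.
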